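# A SHARP CONDITION FOR THE RATE O(1/N) IN FIXED POINT PROBLEMS OF ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

In this paper, we determine when asymptotically nonexpansive mappings admit the same residual rate as nonexpansive ones. Suppose that $S$ has a fixed point and that $S^n$ is $(1+\theta_n)$-Lipschitz, where $\theta_n\downarrow0$. In the Hilbert space $\ell_2$, a residual $\|x-Sx\|=O(1/N)$ can be guaranteed after $N$ evaluations of $S$ if and only if $\theta_n=O(\log\log n/\log n)$. Sufficiency is proved in every Hilbert space, by an averaging algorithm that does not use the numbers $\theta_n$. Necessity follows from a lower bound for all methods, including randomized ones. In uniformly convex Banach spaces, the condition $\theta_n=O(1/\log n)$ is sufficient.

**Keywords:** asymptotically nonexpansive mapping, uniformly Lipschitzian mapping, fixed point, oracle complexity, lower bound.

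**MSC2020:** 47H09, 47H10, 47J26, 65Y20, 68Q17.

## 1. Introduction

Consider a closed convex set $C\neq\emptyset$ in a real Banach space $E$ and a mapping $S:C\to C$ such that

$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|,\quad\forall x,y\in C,\ n\ge1,\tag{1}$$

where $\theta_n\ge0$. Following Goebel and Kirk [10], $S$ is called asymptotically nonexpansive if $\theta_n\to0$. It is called uniformly Lipschitzian if $\{\theta_n\}$ is constant.

Schu [19] approximated fixed points of asymptotically nonexpansive mappings by applying $S^n$ at step $n$, under the assumption $\sum_n\theta_n<\infty$. Kohlenbach and Leuştean [12] gave quantitative bounds under the same assumption. Ceng and Shang [6] combined such fixed point problems with variational inequalities. Ceng, Yao and Yin [7] treated Bregman relatively asymptotically nonexpansive mappings in $p$-uniformly convex and uniformly smooth spaces. Their weak convergence theorem assumes, among other things, that $\sum_n\theta_n<\infty$ and that $S^{n+1}v_n-S^nv_n\to0$ along the iterates. It gives no rate.

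For nonexpansive mappings the best rate is known. Sabach and Shtern [17] and Lieder [13] showed that Halpern's iteration has residual $O(1/N)$ after $N$ evaluations. This order is optimal, see Diakonikolas and Wang [9] and Park and Ryu [15]. Diakonikolas [8] and Bravo et al. [3] studied the effect of allowing some expansion, under hypotheses on $S$ itself rather than on its powers. This leaves a basic question about (1): *for which sequences $\{\theta_n\}$ is the rate $1/N$ still attainable?*

In this paper, we answer the question in Hilbert space. Put

$$\psi(\theta)=\frac{\theta}{\log(e/\theta)}\quad(0<\theta\le1),\qquad\psi(0)=0.$$

Let $\{\theta_n\}$ be nonincreasing. Let $\mathcal R_N$ be the best residual that $N$ evaluations can guarantee for self-mappings of $\ell_2$ which satisfy (1) and have a fixed point in the unit ball. We prove that there are absolute constants $c,c'>0$ such that

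$$c\,N^{-1+c\psi(\theta_N)}\le\mathcal R_N\le c'N^{-1+c'\psi(\theta_M)},\qquad M=\lceil N^{1/3}\rceil,\tag{2}$$

whenever $\theta_M\le1$. For $\theta_n\downarrow0$ it follows that

$$\mathcal R_N=O(1/N)\iff\theta_n=O\Big(\frac{\log\log n}{\log n}\Big).\tag{3}$$

If this condition fails, the rate $O(1/N)$ is unattainable even with a constant depending on $S$. In every uniformly convex space we obtain the rate $O(1/N)$ when $\theta_n=O(1/\log n)$, and also when $\sum_n\theta_n<\infty$. No asymptotic regularity is assumed. All these results concern the residual for mappings satisfying (1). The variational inequalities and the Bregman relative class of [7] are not treated.

The closest predecessor of our upper bound is the work of Wiśnicki [21], which builds on Ishihara and Takahashi [11] and on the averaging arguments of nonlinear ergodic theory [1, 4]. He iterates the mean of an infinite orbit, and he balances the growth of Lipschitz constants against the decay of displacements. The function $\psi$ is implicit in the Hölder exponent of his retraction. We apply this balance to finite curves that shadow orbits, which lets us keep the number of evaluations linear.

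For the lower bound, we transplant a contraction onto a snowflaked copy of Hilbert space, where its small residuals are magnified. The idea of letting uniformly controlled mappings act along a snowflake goes back to Tukia [20] and Mayer [14].

## 2. Preliminaries

A *deterministic method with $N$ evaluations* chooses $N$ query points in $C$ and then an output $x_N\in C$. Each choice is a Borel function of the values of $S$ at the earlier queries. Only evaluations of $S$ are counted, and computing $S^nx$ takes $n$ of them. A *randomized* method may also use a random seed.

Let $\mathcal F$ be the class of mappings $S:\ell_2\to\ell_2$ which satisfy (1) and have a fixed point of norm at most $1$. Then

$$\mathcal R_N=\inf\ \sup_{S\in\mathcal F}\|x_N-Sx_N\|,$$

where the infimum is over deterministic methods with $N$ evaluations. Direct sums of Hilbert spaces carry the Hilbert norm.

For a finite family $\mathbf p=(p_1,\dots,p_\ell)$ in $E$ and a mapping $U$, write $U\mathbf p=(Up_1,\dots,Up_\ell)$ and

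$$\operatorname{av}\mathbf p=\frac1\ell\sum_jp_j,\qquad V(\mathbf p)=\frac1{\ell^2}\sum_{i,j}\|p_i-p_j\|^2.$$

**Lemma 2.1** ([4]). *Let $E$ be uniformly convex, $s\ge1$ and $\epsilon>0$. There is $\beta=\beta(E,s,\epsilon)>0$ with the following property. Let $\mathbf q=(q_1,\dots,q_s)$ have diameter at most $2$, and let $T$ be a nonexpansive mapping from its convex hull into $E$. If $\|q_i-q_j\|-\|Tq_i-Tq_j\|\le\beta$ for all $i,j$, then $\|T(\operatorname{av}\mathbf q)-\operatorname{av}T\mathbf q\|\le\epsilon$.*

**Lemma 2.2** ([16]). *If $E$ is uniformly convex, there are $q>1$ and $b>0$ such that $\mathbb E\|\sum_{i\le s}X_i\|^q\le b\sum_{i\le s}\mathbb E\|X_i\|^q$ for all $s$ and all independent, centred, finitely valued random vectors $X_i$ in $E$.*

**Lemma 2.3.** *Let $E$ be uniformly convex. There is a function $\mu$, depending only on $E$, such that $\mu(\omega)\to0$ as $\omega\downarrow0$ and the following holds. If $U:C\to E$ is $k$-Lipschitz with $1\le k\le2$, and $\mathbf p$ is a family in $C$ lying in a ball of radius $\Delta$, then*

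$$k^2V(\mathbf p)-V(U\mathbf p)\le\omega\Delta^2\ \Longrightarrow\ \|U(\operatorname{av}\mathbf p)-\operatorname{av}U\mathbf p\|\le\mu(\omega)\Delta .$$

*In a Hilbert space one can take $\mu(\omega)=\sqrt{\omega/2}$.*

*Proof.* In a Hilbert space, $\ell^{-1}\sum_j\|y-p_j\|^2=\|y-\operatorname{av}\mathbf p\|^2+V(\mathbf p)/2$ for all $y$. Using this identity for $U\mathbf p$ and for $\mathbf p$, we get

$$\|U(\operatorname{av}\mathbf p)-\operatorname{av}U\mathbf p\|^2\le\tfrac12\big(k^2V(\mathbf p)-V(U\mathbf p)\big).$$

In general, normalize $\Delta=1$ and let $\mu(\omega)\le4$ be the least admissible constant. The mapping $T=U/k$ is nonexpansive. The numbers $g_{ij}=\|p_i-p_j\|-\|Tp_i-Tp_j\|\ge0$ satisfy

$$\ell^{-2}\sum_{i,j}g_{ij}^2\le V(\mathbf p)-V(T\mathbf p)\le\omega.$$

Given $\epsilon>0$, let $\mathbf q$ consist of $s$ independent uniform samples from $\mathbf p$. By Lemma 2.2 and Markov's inequality, we can choose $s=s(E,\epsilon)$ so that, with probability at least $1/2$,

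$$\|\operatorname{av}\mathbf q-\operatorname{av}\mathbf p\|+\|\operatorname{av}T\mathbf q-\operatorname{av}T\mathbf p\|\le\epsilon.$$

The hypothesis of Lemma 2.1 fails for $\mathbf q$ with probability at most $s^2\omega/\beta^2$. For small $\omega$, some sample therefore has both properties. Then $\|T(\operatorname{av}\mathbf p)-\operatorname{av}T\mathbf p\|\le2\epsilon$, so $\mu(\omega)\le4\epsilon$. □

The remaining lemmas serve the lower bound. The first describes the Gaussian embedding of Schoenberg [18].

**Lemma 2.4.** *For every separable Hilbert space $Y$, there are a separable Hilbert space $Z$ and a smooth mapping $\kappa:Y\to Z$ with $\langle\kappa(y),\kappa(y')\rangle=e^{-\|y-y'\|^2/2}$. At every point,*

$$\|\kappa\|=1,\quad\kappa'^*\kappa=0,\quad\kappa'^*\kappa'=I,\quad\kappa''(\xi,\cdot)^*\kappa=-\xi,\quad\|\kappa''(\xi,\zeta)\|\le2\|\xi\|\|\zeta\|.$$

*Proof.* Take $Z=\bigoplus_{n\ge0}Y^{\otimes n}$ and $\kappa(y)=e^{-\|y\|^2/2}(y^{\otimes n}/\sqrt{n!})_{n\ge0}$. The identities follow by differentiating the kernel at $y=y'$. In the same way, $\|\kappa''(\xi,\zeta)\|^2=\|\xi\|^2\|\zeta\|^2+2\langle\xi,\zeta\rangle^2$. □

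By the theorem of Benyamini and Sternfeld [2], there is a Lipschitz retraction $\pi$ of the closed unit ball of $\ell_2$ onto the unit sphere. Let $\Lambda\ge1$ be its Lipschitz constant.

**Lemma 2.5.** *There is $F:\ell_2\times[0,\infty)\to\ell_2$ such that $F(w,0)=w$ and*

$$\|F(w,\eta)\|\ge\Lambda^{-1}\max\{\|w\|,\eta\},\qquad\|F(w,\eta)-F(w',\eta')\|\le\|w-w'\|+2|\eta-\eta'|.$$

*Proof.* Set $F(w,0)=w$. For $\eta>0$ put

$$F(w,\eta)=\begin{cases}\Lambda^{-1}\eta\,\pi(w/\eta),&\|w\|\le\eta,\\ w-(1-\Lambda^{-1})\eta\,w/\|w\|,&\|w\|\ge\eta.\end{cases}$$

The formulas agree when $\|w\|=\eta$, and the lower bound is immediate. Both are nonexpansive in $w$, since the second is the identity minus the metric projection onto a ball. As functions of $\eta$, the first is $2$-Lipschitz for $\eta\ge\|w\|$ and the second is $1$-Lipschitz. Splitting segments where $\|w\|=\eta$ gives the claim. □

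The next lemma is a version of the known lower bound for nonexpansive mappings [9, 15]. Its proof uses the standard device of a hidden chain, see [5].

**Lemma 2.6.** *Let $d\ge2$ and $\rho=1-1/d$. There is a finite family of $\rho$-Lipschitz mappings $T:\ell_2\to\ell_2$, each with a fixed point of norm at most $1/2$, with the following property. Every deterministic method with $d-1$ evaluations returns a point $b$ with $\|b-Tb\|\ge1/(6d)$ for at least half of the family.*

*Proof.* Put $\beta=1/(2\sqrt d)$, $\epsilon=\beta/(30d)$ and $\chi(t)=\operatorname{sign}(t)\max\{|t|-\epsilon,0\}$. Let $P$ be the projection onto the unit ball. Fix $d$ disjoint blocks of $D\ge2d^2/\epsilon^2$ standard basis vectors. Choose $e_j$ uniformly from the $j$th block, independently for $j=1,\dots,d$. Define

$$Tb=\beta e_1+\rho\sum_{j=1}^{d-1}\chi(\langle Pb,e_j\rangle)e_{j+1}.$$

This mapping is $\rho$-Lipschitz. Its fixed point has at most $d$ nonzero coordinates, each of modulus at most $\beta$.

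First run the method with the answer to the $i$th query truncated to the terms $j<i$. Let $b^1,\dots,b^{d-1}$ be the queries and $b^d$ the output. Then $b^i$ depends only on $e_1,\dots,e_{i-1}$. For $j\ge i$, Bessel's inequality shows that $|\langle Pb^i,e_j\rangle|>\epsilon$ has probability at most $1/(D\epsilon^2)$. With probability at least $1/2$, none of these events occurs. In that case all truncated answers are correct, and $b=b^d$ is the true output.

If $\|b\|>1$, then $\|b-Tb\|\ge(1-\rho)/2=1/(2d)$. Otherwise $Pb=b$, and with $b_j=\langle b,e_j\rangle$ we have

$$\sqrt d\,\|Tb-b\|\ge\sum_{j=1}^d\rho^{d-j}\langle Tb-b,e_j\rangle=\rho^{d-1}\beta-b_d+\sum_{j<d}\rho^{d-j}(\chi(b_j)-b_j)\ge\frac\beta e-d\epsilon\ge\frac\beta3 .$$

This proves the lemma. □

## 3. Main results

We begin with the upper bound, under the following conditions:

**(C1):** $E$ is uniformly convex, $C\subset E$ is closed and convex, and $x_0\in C$.

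**(C2):** $S:C\to C$ satisfies (1) with a nonincreasing sequence $\{\theta_n\}$.

**(C3):** $\operatorname{Fix}(S)\ne\emptyset$, and $R:=\operatorname{dist}(x_0,\operatorname{Fix}(S))$.

Put $\varepsilon_Q=\mu(48/Q)+1/Q$. Fix a power of two $K_0\ge2^{11}$ with $\varepsilon_{K_0}\le1/5$. In a Hilbert space we take $K_0=2^{11}$, since there $\varepsilon_Q\le6/\sqrt Q\le Q^{-1/4}$ for $Q\ge2^{11}$. To each power of two $K\ge K_0$ we attach the pair

$$(Q,r)=\begin{cases}(K,\,10),&E\text{ a Hilbert space},\\ (K_0,\,2\log_2K),&\text{otherwise}.\end{cases}$$

In both cases,

$$Q\le K,\quad r\le2\log_2K,\quad\varepsilon_Q\le\tfrac15,\quad\varepsilon_Q^{\,r}\le\frac1{12K^2},\quad32(9Q)^{2r}K^2\le K^\nu.\tag{4}$$

Here $\nu$ depends only on $E$, and it is absolute for Hilbert spaces. All time variables below are integers.

**Algorithm 3.1.** Take $x\in C$, integers $M,h\ge1$ and a power of two $K\ge K_0$. Put $A=K^2h$, $B=Kh\lceil M/h\rceil$ and $L_i=2B(9Q)^{r-i}$ for $0\le i\le r$.

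*Step 1.* Compute $\gamma_0(t)=A^{-1}\sum_{j=0}^{A-1}S^{t+j}x$ for $0\le t\le L_0$.

*Step 2.* For $i=0,\dots,r-1$, put $L=L_{i+1}$ and $\ell=3QL$, so that $L_i=3\ell$. Write

$$p_j(t)=S^j\gamma_i\big(h\lfloor(t-j)/h\rfloor\big),\quad0\le j\le t\le3\ell.$$

Compute the families $\mathbf p(t)=(p_j(t))_{\ell\le j<2\ell}$ for $2\ell\le t\le3\ell$. Let $t_*$ be the first of the $Q$ numbers $2\ell,2\ell+3L,\dots,3\ell-3L$ that minimizes $V(\mathbf p(t_*))-V(\mathbf p(t_*+3L))$. Set

$$\gamma_{i+1}(t)=\operatorname{av}\mathbf p(t_*+L+t),\quad0\le t\le L.$$

*Step 3.* Return $\operatorname{Red}(x;K,h)=S^{2M}\gamma_r(0)$.

The main algorithm uses constants $c_0\in(0,1]$ and $N_0\ge3/c_0$, which are fixed in Lemma 3.3.

**Algorithm 3.2.** Take $N\ge1$ and put $M=\lceil N^{1/3}\rceil$.

*Step 1.* Compute $y_0=S^Mx_0$. If $N<N_0$, return $x_N=y_0$. Otherwise let $h_0$ be the largest power of two not exceeding $c_0N$.

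*Step 2.* For every integer $i\ge0$ with $2^i\le\log N$, perform the run

$$K_s=2^{\min\{s-1,i\}}K_0,\quad h_s=\max\{1,h_{s-1}/K_s\},\quad y_s=\operatorname{Red}(y_{s-1};K_s,h_s)$$

for $s=1,2,\dots$, stopping once $h_s=1$. Initial stages shared by several runs are computed only once.

*Step 3.* Among $y_0$ and the final points of the runs, return as $x_N$ the first one with the least residual.

Two notions describe the progress of these algorithms. A point $x\in C$ is *$(v,h)$-slow* if

$$\|S^ix-S^jx\|\le v(|i-j|+h),\quad\forall i,j\ge0.$$

A mapping $\gamma:\{0,\dots,L\}\to C$ is a *track with speed $v$ and defect $\delta$* if

$$\|\gamma(t+1)-\gamma(t)\|\le v,\qquad\|S^n\gamma(t)-\gamma(t+n)\|\le\delta\quad(n\ge M),$$

whenever the arguments belong to $\{0,\dots,L\}$. A $(v,1)$-slow point has residual at most $2v$. Our aim is thus to reduce $h$ to $1$ while $v$ grows as little as possible.

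**Lemma 3.1.** *Put $k=1+1/K$ and suppose that $\theta_M\le1/K$. If $\gamma_i$ in Algorithm 3.1 is a track with speed $v$ and defect $\delta$, then $\gamma_{i+1}$ is a track with speed $kv$ and defect $\varepsilon_Q(\delta+kvh)$.*

*Proof.* All powers $S^n$ with $n\ge M$ are $k$-Lipschitz. Note also that $L\ge M$ and that $h$ divides $\ell$.

When $t$ increases by one, $p_j(t)$ can change only if $h$ divides $t+1-j$. This happens for $\ell/h$ indices $j\in[\ell,2\ell)$, and each change has norm at most $kvh$. Hence the new speed is at most $kv$.

Put $\Delta=\delta+kvh$. Comparing $p_j(t)$ with $S^j\gamma_i(t-j)$ gives

$$\|p_j(t)-\gamma_i(t)\|\le\Delta,\quad M\le j\le t\le3\ell.$$

In particular, $V_t:=V(\mathbf p(t))$ lies in $[0,4\Delta^2]$.

Let $n\ge M$ and $2\ell\le t<t+n\le3\ell$. Since $S^np_j(t)=p_{j+n}(t+n)$, the families $S^n\mathbf p(t)$ and $\mathbf p(t+n)$ share $\ell-n$ members. Both lie within $\Delta$ of $\gamma_i(t+n)$. Therefore

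$$\|\operatorname{av}S^n\mathbf p(t)-\operatorname{av}\mathbf p(t+n)\|\le\frac{2n}\ell\Delta,\qquad|V(S^n\mathbf p(t))-V_{t+n}|\le\frac{8n}\ell\Delta^2.\tag{5}$$

As $V(S^n\mathbf p(t))\le k^2V_t$ and $k^2-1\le3/Q$, it follows that

$$V_{t+n}-V_t\le\Big(\frac{12}Q+\frac{8n}\ell\Big)\Delta^2.\tag{6}$$

The $Q$ differences compared in Step 2 add up to $V_{2\ell}-V_{3\ell}$. Hence $V_{t_*}-V_{t_*+3L}\le4\Delta^2/Q$.

Now let $t_*+L\le t<t+n\le t_*+2L$ with $n\ge M$. We write

$$\begin{aligned}k^2V_t-V(S^n\mathbf p(t))={}&(k^2-1)V_t+(V_t-V_{t_*})+(V_{t_*}-V_{t_*+3L})\\&+(V_{t_*+3L}-V_{t+n})+\big(V_{t+n}-V(S^n\mathbf p(t))\big).\end{aligned}$$

The three gaps $t-t_*$, $n$ and $t_*+3L-t-n$ are at least $M$, and their sum is $3L=\ell/Q$. By (5) and (6), the right side is at most $(36+4+8)\Delta^2/Q$. Lemma 2.3 and the first inequality in (5) now yield

$$\|S^n(\operatorname{av}\mathbf p(t))-\operatorname{av}\mathbf p(t+n)\|\le\mu(48/Q)\Delta+\Delta/Q=\varepsilon_Q\Delta.\qquad\square$$

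**Lemma 3.2.** *Algorithm 3.1 uses at most $K^\nu(h+M^2)$ evaluations. If $\theta_M\le1/K$ and $x$ is $(v,Kh)$-slow, then $\operatorname{Red}(x;K,h)$ is $((1+1/K)^{r+3}v,h)$-slow.*

*Proof.* Step 1 takes at most $L_0+A$ evaluations, and Step 3 takes $2M$. One round of Step 2 needs only the first $2\ell$ iterates of the points $\gamma_i(0),\gamma_i(h),\dots,\gamma_i(2\ell)$. This costs at most $6\ell^2/h=2L_i^2/(3h)$ evaluations, so all rounds together cost at most $L_0^2/h$. Each of $L_0$, $A$ and $2M$ is also at most $L_0^2/h$. Since $B\le K(h+M)$, the total is at most

$$4L_0^2/h\le32(9Q)^{2r}K^2(h+M^2)\le K^\nu(h+M^2).$$

For the second claim, put $k=1+1/K$ and $v_i=k^{i+1}v$. We have

$$\|\gamma_0(t+1)-\gamma_0(t)\|=A^{-1}\|S^{t+A}x-S^tx\|\le v_0,\qquad\|\gamma_0(t)-S^tx\|\le v_0A.$$

Thus $\gamma_0$ has speed $v_0$ and defect $(k+1)v_0A\le3K^2v_0h$. By Lemma 3.1, $\gamma_i$ has speed $v_i$ and defect $d_iv_ih$, where $d_0=3K^2$ and $d_{i+1}=\varepsilon_Q(d_i+1)$. By (4),

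$$d_r\le3K^2\varepsilon_Q^{\,r}+\frac{\varepsilon_Q}{1-\varepsilon_Q}\le\frac12.$$

Let $y=S^M\gamma_r(0)$ and $0\le n\le B$. Since $M+n\le2B=L_r$, comparison with $\gamma_r(M+n)$ and $\gamma_r(M)$ gives $\|S^ny-y\|\le v_r(n+h)$. The output $x'=S^My$ therefore satisfies

$$\|S^{j+n}x'-S^jx'\|\le kv_r(n+h),\quad j\ge0,\ 0\le n\le B.$$

An arbitrary $n$ is a sum of at most $n/B+1$ such gaps. Since $B\ge Kh$, we obtain

$$\|S^{j+n}x'-S^jx'\|\le kv_r(n+n/K+h)\le k^{r+3}v(n+h).\qquad\square$$

**Lemma 3.3.** *The constants $c_0,N_0$ can be chosen, depending only on $K_0$ and $\nu$, so that Algorithm 3.2 uses at most $N$ evaluations.*

*Proof.* A call of Algorithm 3.1 is determined by its stage $s$ and by the integer $j\le s-1$ with $K_s=2^jK_0$. For this call, $K_1\cdots K_s\ge K_0^s2^{j(j+1)/2}$, and so

$$h_s\le1+h_0K_0^{-s}2^{-j(j+1)/2}.$$

There are $O(\log^2N)$ calls, and $K_s\le K_0\log N$ in each. By Lemma 3.2, the total cost, including Steps 1 and 3, is at most

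$$c_0N\sum_{s\ge1}\sum_{j\ge0}(2^jK_0)^\nu K_0^{-s}2^{-j(j+1)/2}+O\big(N^{2/3}(\log N)^{\nu+2}\big).$$

The double series converges. Choose $c_0$ so that the first term is at most $N/2$. Then choose $N_0$ so that the second is at most $N/2$ for $N\ge N_0$. For $N<N_0$ the cost is $M\le N$. □

**Theorem 3.1.** *Assume (C1)–(C3), and let $\theta_M\le1$, where $M=\lceil N^{1/3}\rceil$. Then the output of Algorithm 3.2 satisfies*

$$\|x_N-Sx_N\|\le c_ER\,N^{-1+c_E\theta_M},$$

*where $c_E$ depends only on $E$. If $E$ is a Hilbert space, then, with an absolute constant $c'$,*

$$\|x_N-Sx_N\|\le c'R\,N^{-1+c'\psi(\theta_M)}.$$

*Proof.* Write $\theta=\theta_M$. The orbit of $y_0$ has diameter at most $4R$, so $\|x_N-Sx_N\|\le4R$. For large enough constants, this settles the cases $N<N_0$ and $\theta>1/K_0$.

Otherwise, consider the run with the largest $i$ for which $K:=2^iK_0$ satisfies $K\theta\le1$. By maximality,

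$$2K>\log N\quad\text{or}\quad2K\theta>1.\tag{7}$$

The point $y_0$ is $(4R/h_0,h_0)$-slow, and $h_{s-1}\le K_sh_s$. Hence Lemma 3.2 applies at every stage of this run. Let $r_s$ and $r$ be the numbers attached to $K_s$ and $K$. We obtain

$$\|x_N-Sx_N\|\le\frac{8R}{h_0}\exp\Big(\sum_s\frac{r_s+3}{K_s}\Big),\qquad h_0>\frac{c_0N}2.$$

Each value $K_s<K$ occurs at most once. The value $K$ occurs at most $1+\log N/\log K$ times. Since $\sum_{j\ge11}(2j+3)2^{-j}<1$, we get

$$\sum_s\frac{r_s+3}{K_s}\le1+\Sigma,\qquad\Sigma:=\frac{(r+3)\log N}{K\log K}\le\frac{4\log N}K.$$

In the first case of (7), $\Sigma\le8$. In the second, $\Sigma\le8\theta\log N$. This proves the general estimate.

In a Hilbert space $r=10$. The second case of (7) also gives $K^2\ge e/\theta$, and so $\Sigma\le52\psi(\theta)\log N$. □

We turn to the lower bound. From now on $0<a\le a_0$, where $a_0\le\min\{1/48,1/(2\Lambda)\}$ is a small absolute constant, and

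$$\lambda=\sqrt{1+a^2},\qquad\alpha=\frac{\log\lambda}{6\log(1/a)}\le\frac12.$$

The constants in the symbols $O(a^2)$ and $O(a^3)$ are absolute.

The building block is a corrugation which stretches short distances and has a well controlled left inverse. Take $Y,Z,\kappa$ from Lemma 2.4 and a real number $\ell>0$. Let $P$ be the projection of $Z$ onto the ball of radius $a\ell$ about $0$. For $\sigma\in[0,1]$, define $f^\sigma:Y\to Y\oplus Z$ and $g^\sigma:Y\oplus Z\to Y$ by

$$f^\sigma(y)=\big(y,\sigma a\ell\,\kappa(y/\ell)\big),\qquad g^\sigma(y,u)=y+\sigma a\lambda^{-2}\kappa'(y/\ell)^*Pu.\tag{8}$$

**Lemma 3.4.** *The mappings (8) have the following properties.*

(i) *$g^\sigma\circ f^{\sigma'}=I$ for all $\sigma,\sigma'$, and $f^0,g^0$ are nonexpansive.*

(ii) *$f^\sigma$ is $\lambda$-Lipschitz and $g^\sigma$ is $(1+3a^2)$-Lipschitz. As functions of $\sigma$, they have Lipschitz constants at most $a\ell$ and $a^2\ell$, respectively.*

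(iii) *On each ball of radius $\delta$ with centre in $f^1(Y)$, the mapping $g^1$ is $\lambda^{-1}(1+4a\delta/\ell)$-Lipschitz.*

(iv) *$f^1$ does not decrease distances, and it multiplies distances not exceeding $\ell$ by at least $\lambda^{1/2}$.*

*Proof.* Claim (i), the Lipschitz bound for $f^\sigma$ and the bounds in $\sigma$ follow directly from Lemma 2.4.

Let $\tilde g^\sigma$ be defined as $g^\sigma$ but without $P$. Its derivative at $(y,u)$ is

$$(\xi,\zeta)\mapsto\xi+\sigma a\lambda^{-2}\big(\kappa'^*\zeta+\ell^{-1}\kappa''(\xi,\cdot)^*u\big),\tag{9}$$

where the derivatives of $\kappa$ are taken at $y/\ell$. On the convex set $\{\|u\|\le a\ell\}$, the norm of (9) is at most $\lambda+2a^2\le1+3a^2$. Since $P$ is nonexpansive, (ii) follows.

For $\sigma=1$ and $u=a\ell\kappa(y/\ell)$, the operator (9) equals $\lambda^{-2}(\xi+a\kappa'^*\zeta)$, whose norm is at most $\lambda^{-1}$. On a ball as in (iii), we have $\|u-a\ell\kappa(y/\ell)\|\le2\delta$. There the norm of (9) is at most $\lambda^{-1}+4a\lambda^{-2}\delta/\ell$. The nonexpansive mapping $(y,u)\mapsto(y,Pu)$ fixes the centre, so it maps the ball into itself. This proves (iii).

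Finally, if $\|y-y'\|=t$, then

$$\|f^1y-f^1y'\|^2=t^2+2a^2\ell^2\big(1-e^{-t^2/(2\ell^2)}\big).$$

For $t\le\ell$, this is at least $(1+a^2/2)t^2\ge\lambda t^2$. □

Next we superpose $J\ge0$ corrugations. Put $Y_0=\ell_2$ and $\tau_j=a^{6j}$. For $1\le j\le J$, let

$$f_j^\sigma:Y_{j-1}\to Y_j:=Y_{j-1}\oplus Z_j,\qquad g_j^\sigma:Y_j\to Y_{j-1}$$

be the mappings (8) with $\ell=a\tau_j$. Let $\sigma_j(\tau)$ equal $1$ on $[0,\tau_j]$, vanish on $[2\tau_j,\infty)$ and be affine in between. For $\tau\ge0$ define

$$\Phi(\cdot,\tau)=f_J^{\sigma_J(\tau)}\circ\dots\circ f_1^{\sigma_1(\tau)},\qquad\Psi(\cdot,\tau)=g_1^{\sigma_1(\tau)}\circ\dots\circ g_J^{\sigma_J(\tau)}.$$

Thus the parameter $\tau$ switches off the fine corrugations. Put $\Gamma=\Phi(Y_0,0)$, and let $m(\tau)$ be the number of $j\in\{1,\dots,J\}$ with $\tau_j\ge\tau$.

**Lemma 3.5.** (i) *$\Psi(\Phi(b,\tau),\tau)=b$. The mapping $\Phi(b,\tau)$ is $\lambda^{m(\tau)+1}$-Lipschitz in $b$ and $a^2$-Lipschitz in $\tau$.*

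(ii) *If $a^3\operatorname{dist}(y,\Gamma)\le\tau$, then for all $(y',\tau')$ sufficiently close to $(y,\tau)$,*

$$\|\Psi(y,\tau)-\Psi(y',\tau')\|\le(1+O(a^2))\lambda^{-m(\tau)}\big(\|y-y'\|+a^2|\tau-\tau'|\big).$$

*Proof.* Write $m=m(\tau)$. In a neighbourhood of $\tau$, we have $\sigma_j=0$ for $j\ge m+2$ and $\sigma_j=1$ for $j\le m-1$.

(i) The identity and the bound in $b$ follow from Lemma 3.4. On the interval $[\tau_j,2\tau_j]$ only $\sigma_j$ varies, with slope $-1/\tau_j$, and all later factors of $\Phi$ are nonexpansive. Hence $\Phi(b,\cdot)$ is $a^2$-Lipschitz there. Outside these disjoint intervals it is locally constant.

(ii) Write $\Psi=\Psi_1\circ\Psi_2$, where $\Psi_1$ consists of the factors with $j\le m-1$ and $\Psi_2$ of the others. Near $\tau$, at most two factors of $\Psi_2$ have $\sigma_j\ne0$. By Lemma 3.4, for all $y'$ and all $\tau'$ near $\tau$,

$$\|\Psi_2(y,\tau)-\Psi_2(y',\tau')\|\le(1+3a^2)^2\big(\|y-y'\|+2a^3|\tau-\tau'|\big).\tag{10}$$

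This proves the claim if $m\le1$.

Let $m\ge2$, so that $\tau\le\tau_m$. Choose $z_0\in Y_0$ with $\|y-\Phi(z_0,0)\|<2\tau_m/a^3$. Put $z_j=f_j^1(z_{j-1})$ and $\delta=4\tau_m/a^3$. By Lemma 3.4(i), $\Psi_2(z_J,\tau)=z_{m-1}$. By (10), $\Psi_2(y,\tau)$ lies in the open ball of radius $\delta$ about $z_{m-1}$. So does $\Psi_2(y',\tau')$ when $(y',\tau')$ is close to $(y,\tau)$.

For $j\le m-1$, Lemma 3.4(iii) bounds the Lipschitz constant of $g_j^1$ on the ball of radius $\delta$ about $z_j$ by

$$\lambda^{-1}\big(1+16a^{6(m-j)-3}\big)\le1.$$

Hence $g_j^1$ maps this ball into the ball of radius $\delta$ about $z_{j-1}$. Multiplying the constants, we see that $\Psi_1$ is $(1+O(a^3))\lambda^{1-m}$-Lipschitz on the ball about $z_{m-1}$. Together with (10), this gives (ii). □

The factors $\lambda^m$ and $\lambda^{-m}$ in Lemma 3.5 cancel, provided that $\tau$ is not too small compared with $\operatorname{dist}(y,\Gamma)$. An additional variable enforces this. Let $X=Y_J\oplus\ell_2$, which is isometric to $\ell_2$. For $x=(y,w)\in X$, put

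$$Gx=F\big(w,\ a^2\max\{\operatorname{dist}(y,\Gamma)-\|w\|,0\}\big).$$

By Lemma 2.5 and $a\le1/(2\Lambda)$,

$$\|Gx\|\ge a^3\operatorname{dist}(y,\Gamma),\qquad\|Gx-Gx'\|\le\|w-w'\|+4a^2\|x-x'\|.\tag{11}$$

Given a $\rho$-Lipschitz mapping $T:Y_0\to Y_0$ with $0<\rho<1$, define

$$b(x)=\Psi(y,\|Gx\|),\qquad S_Tx=\big(\Phi(Tb(x),\rho\|Gx\|),\,-\rho Gx\big).\tag{12}$$

The mappings $\Phi$, $G$ and $b(\cdot)$ do not depend on $T$. The minus sign makes the second coordinate small at approximate fixed points, and this switches the corrugations on.

**Lemma 3.6.** *There is an absolute constant $c_1$ such that $S_T^n$ is $(1+c_1a^2)\rho^{n/2}$-Lipschitz for all $n\ge1$. If $Tb_*=b_*$, then $(\Phi(b_*,0),0)$ is a fixed point of $S_T$. Moreover, for all $x\in X$,*

$$\|\Phi(Tb(x),0)-\Phi(T^2b(x),0)\|\le4\|x-S_Tx\|.\tag{13}$$

*Proof.* Consider a point $x=(\Phi(z,\|w\|),w)$ with $z\in Y_0$. By Lemma 3.5(i), its first coordinate is within $a^2\|w\|$ of $\Gamma$. Hence $Gx=w$ and $b(x)=z$. This proves the assertion about $b_*$. By induction, it also gives, for every $x\in X$,

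$$S_T^nx=\big(\Phi(T^nb(x),\rho^n\|Gx\|),\,(-\rho)^nGx\big).\tag{14}$$

Fix $x=(y,w)$ and put $\tau=\|Gx\|$ and $m=m(\tau)$. Let $x'=(y',w')$ be close to $x$, and put $\tau'=\|Gx'\|$. By (11), we have $|\tau-\tau'|\le2\|x-x'\|$, and Lemma 3.5(ii) applies. Thus

$$\|b(x)-b(x')\|\le\lambda^{-m}\big(\|y-y'\|+O(a^2)\|x-x'\|\big).$$

At most $1+\log(\rho^{-n})/(6\log(1/a))$ of the numbers $\tau_j$ lie in $[\rho^n\tau,\tau)$. Therefore $\lambda^{m(\rho^n\tau)+1}\le\lambda^{m+2}\rho^{-n\alpha}$. By (14) and Lemma 3.5(i), the first coordinates of $S_T^nx$ and $S_T^nx'$ differ by at most

$$\lambda^{m+2}\rho^{n(1-\alpha)}\|b(x)-b(x')\|+a^2\rho^n|\tau-\tau'|\le\rho^{n/2}\big(\|y-y'\|+O(a^2)\|x-x'\|\big).$$

By (11), their second coordinates differ by at most $\rho^n(\|w-w'\|+4a^2\|x-x'\|)$. The triangle inequality in $\mathbb R^2$ gives

$$\|S_T^nx-S_T^nx'\|\le(1+c_1a^2)\rho^{n/2}\|x-x'\|.$$

This holds for every $x$ and all $x'$ near $x$. Following a line segment, we obtain it for all pairs $x,x'$.

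Decrease $a_0$ so that $c_1a_0^2\le1/6$. Then $\eta:=\|S_Tx-S_T^2x\|\le2\|x-S_Tx\|$. The second coordinates in (14) show that $\rho\|Gx\|\le\eta$. The first coordinates and Lemma 3.5(i) then bound the left side of (13) by $\eta+2a^2\eta\le2\eta$. □

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $\{\theta_n\}$ be nonincreasing, $N\ge1$ and $\theta_N\le1$. Then there is a finite family $\mathcal S_N$ in $\mathcal F$ such that every deterministic method with $N$ evaluations gives*

$$\|x_N-Sx_N\|\ge c\,N^{-1+c\psi(\theta_N)}\tag{15}$$

*for at least half of the mappings $S\in\mathcal S_N$. For every randomized method with $N$ evaluations, there is $S\in\mathcal S_N$ for which (15) holds with probability at least $1/2$.*

*Proof.* Take the family of mappings $T$ from Lemma 2.6 with $d=N+2\le3N$, and put $s=1/(18N)$. If $\theta_N=0$, this family already has the required property.

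Otherwise let $a=a_0\sqrt{\theta_N}$. Then $\alpha\ge c_2\psi(\theta_N)$ for an absolute constant $c_2>0$. Let $J$ be the largest positive integer with $a\tau_J\ge\sqrt s$, or $J=0$ if there is none. In either case $a^{6(J+2)}<\sqrt s$. Since $\lambda=a^{-6\alpha}$, this gives

$$\lambda^{J/2}\ge\tfrac12s^{-\alpha/4}.\tag{16}$$

Let $\mathcal S_N$ consist of the mappings $S_T$, with $X$ identified with $\ell_2$.

We first check that $S_T\in\mathcal F$. For $n\le N$, Lemma 3.6 bounds the Lipschitz constant of $S_T^n$ by $1+\theta_N\le1+\theta_n$. For $n>N$, it gives the bound $\frac76e^{-1/6}\le1$. The fixed point has squared norm $\|b_*\|^2+\sum_ja^4\tau_j^2\le1$.

By (12), each evaluation of $S_T$ can be simulated with one evaluation of $T$. A method for $S_T$ with output $x_N$ therefore yields a method for $T$ with $N+1$ evaluations and output $z=Tb(x_N)$. By Lemma 2.6, $\|z-Tz\|\ge s$ for at least half of the family.

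For such $T$, apply $f_1^1,\dots,f_J^1$ successively to the pair $z,Tz$. By Lemma 3.4(iv), their distance never decreases. Either it exceeds $a\tau_j\ge\sqrt s$ before some step $j$, or it grows by a factor of at least $\lambda^{1/2}$ at every step. By (13) and (16),

$$4\|x_N-S_Tx_N\|\ge\min\{\sqrt s,\lambda^{J/2}s\}\ge\tfrac12s^{1-\alpha/4}.$$

This proves (15). The randomized statement follows by fixing the seed and then averaging over the seed and over $\mathcal S_N$. □

Theorems 3.1 and 3.2 together give (2). We can now prove the characterization.

**Theorem 3.3.** *Let $\theta_n\downarrow0$. The following statements are equivalent.*

(i) *$\theta_n=O(\log\log n/\log n)$.*

(ii) *There is a constant $c_\theta$, depending only on $\{\theta_n\}$, such that in every Hilbert space, under (C1)–(C3), Algorithm 3.2 gives $\|x_N-Sx_N\|\le c_\theta R/N$ for all $N\ge1$.*

(iii) *$\mathcal R_N=O(1/N)$.*

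(iv) *There are deterministic methods, one with $N$ evaluations for each $N$, such that $\sup_NN\|x_N-Sx_N\|<\infty$ for every $S\in\mathcal F$.*

*Proof.* The function $\psi$ is increasing, and $\psi(t\log\log n/\log n)\log n\to t$ for each $t>0$. Hence (i) holds exactly when $\psi(\theta_n)\log n$ stays bounded as $n\to\infty$.

Since $\log N\le3\log M$, Theorem 3.1 shows that (i) implies (ii). For the finitely many $N$ with $\theta_M>1$, we use instead the bound $\|y_0-Sy_0\|\le2(1+\theta_1)R$. The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

Suppose that (i) fails, and fix a deterministic method for each $N$. Choose $N_1<N_2<\cdots$ with $\theta_{N_i}\le1$ and $N_i^{c\psi(\theta_{N_i})}\ge4^i$. Pick $S_i\in\mathcal S_{N_i}$ uniformly and independently. On $\bigoplus_{i\ge1}\ell_2\cong\ell_2$, define

$$S\big((u_i)_{i\ge1}\big)=\big(2^{-i}S_i(2^iu_i)\big)_{i\ge1}.$$

If $z_i$ is a fixed point of $S_i$ in the unit ball, then $(2^{-i}z_i)_i$ lies in the unit ball and is fixed by $S$. The mapping $S$ is well defined and satisfies (1), because each component satisfies (1). Thus $S\in\mathcal F$.

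Once all $S_j$ with $j\ne i$ are fixed, the method with $N_i$ evaluations of $S$ becomes a method with $N_i$ evaluations of $S_i$. By Theorem 3.2, the event

$$N_i\|x_{N_i}-Sx_{N_i}\|\ge c\,2^i$$

has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/2$. Hence some $S\in\mathcal F$ violates (iv). □

**Remark 3.1.** Estimate (2) also measures the loss beyond the threshold. If $\theta_n=(\log(n+2))^{-\beta}$ with $0<\beta<1$, then

$$\mathcal R_N=\frac1N\exp\Big(\Theta\Big(\frac{(\log N)^{1-\beta}}{\log\log N}\Big)\Big).$$

If $\theta_n\equiv k-1\in(0,1]$, then $\mathcal R_N$ lies between $cN^{-1+c\psi(k-1)}$ and $c'N^{-1+c'\psi(k-1)}$. So, for uniformly $k$-Lipschitzian mappings, the loss in the exponent has the exact order $(k-1)/\log\frac1{k-1}$ as $k\downarrow1$.

**Remark 3.2.** In a uniformly convex space, Theorem 3.1 gives the rate $O(1/N)$ whenever $\theta_n=O(1/\log n)$. This covers every summable sequence, monotone or not. Indeed, $S^n=S^jS^{n-j}$ has Lipschitz constant at most $\exp(\theta_j+\theta_{n-j})$ for $1\le j<n$. Taking the geometric mean over $j$ gives the nonincreasing bound $\exp\big(\frac2{n-1}\sum_{j\ge1}\theta_j\big)=1+O(1/n)$.

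## 4. Conclusion

We have identified the nonincreasing null sequences $\{\theta_n\}$ for which asymptotically nonexpansive mappings of $\ell_2$ with a fixed point admit the residual rate $O(1/N)$. They are exactly those with $\theta_n=O(\log\log n/\log n)$, a condition much weaker than summability. One algorithm, independent of $\{\theta_n\}$ and $R$, attains this rate whenever it is attainable for the class. Its constants are large and have not been optimized.

In general uniformly convex spaces we have proved only that $\theta_n=O(1/\log n)$ is sufficient. The condition in (3) remains necessary when $C$ is a linear isometric copy of $\ell_2$, and such copies exist in $L^p[0,1]$, $1<p<\infty$. We do not know the exact threshold for $p\ne2$.
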